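# Polynomial perturbed optimization beyond the Radon-Nikodym property

Claude

*Autonomous unpublished manuscript*

This note is about maximizing an upper semicontinuous function on a closed bounded subset of a real Banach space, after a small perturbation by a homogeneous polynomial.

The starting point is Stegall's variational principle [14]. On a closed bounded convex set with the Radon-Nikodym property, every upper semicontinuous function which is bounded above acquires a strong maximum after an arbitrarily small linear perturbation. Finet and Georgiev [7] proved, under the same hypotheses and for each odd $n$, that a dense $G_\delta$ set of $n$-homogeneous polynomials has this effect. We show that from degree two on the Radon-Nikodym property is not needed, and we find what replaces it.

We introduce a geometric condition, independent of the degree, which lies strictly between the Radon-Nikodym property and the point of continuity property. On a closed bounded set satisfying it, convex or not, the principle holds for every $n\ge2$, with a $\sigma$-porous set of bad perturbations. For even $n$, convergence of maximizing sequences is understood up to sign. The condition is also necessary if the perturbations are taken from the space of nuclear polynomials. It is satisfied by every bounded subset of a certain separable Banach space without the Radon-Nikodym property. For the space of all $n$-homogeneous polynomials we obtain a separate necessary and sufficient condition.

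Perturbed optimization on more general sets, and its links with dentability and martingale convergence, were studied by Ghoussoub and Maurey [9]; see also the survey [5]. Our Theorem 6 is in that spirit. Deville and Revalski [6] proved porosity of the ill-posed problems in the setting of smooth variational principles, and a recent result of this kind is in [8].

Our results also bear on norm attaining polynomials. These are dense when the space has the Radon-Nikodym property [2, 4], and, for a given norm, under a condition on uniformly strongly exposed points [11]. We obtain their denseness for every equivalent norm on a space failing the Radon-Nikodym property.

Let $X$ be a real Banach space with closed unit ball $B_X$, and fix an integer $n\ge2$. Throughout, $C\subset X$ is nonempty, closed and bounded. Put
$$d(x,y)=\|x-y\|\quad(n\text{ odd}),\qquad d(x,y)=\min\{\|x-y\|,\|x+y\|\}\quad(n\text{ even}).$$
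Let $U(C)$ be the set of upper semicontinuous functions $f:C\to\mathbf R\cup\{-\infty\}$ which are bounded above and not identically $-\infty$.

**Definition 1.** *For $f\in U(C)$ and $\alpha>0$ let*
$$S(f,\alpha)=\{x\in C: f(x)\ge\sup f(C)-\alpha\}.$$
*We call $f$ well posed if it attains its supremum at a point $x_0$ such that $d(x_j,x_0)\to0$ whenever $f(x_j)\to f(x_0)$.*

If $n$ is odd, or if $C\cap(-C)\subset\{0\}$, this means exactly that $f$ attains a strong maximum.

Let $P_n(X)$ be the space of continuous $n$-homogeneous polynomials, with the supremum norm on $B_X$. Let $N_n(X)$ be the Banach space of nuclear polynomials $\sum_i\lambda_i(x_i^*)^n$, where $\|x_i^*\|\le1$ and $\sum|\lambda_i|<\infty$. Its norm is the infimum of $\sum|\lambda_i|$ over all such representations.

**Definition 2.** *(a) A Banach space $Y$ of continuous $n$-homogeneous polynomials is admissible if $|\varphi(x)|\le\|\varphi\|_Y\|x\|^n$ for all $\varphi\in Y$ and $x\in X$, and $(x^*)^n\in B_Y$ for all $x^*\in B_{X^*}$.*

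*(b) A set $D\subset Y$ is porous, with constant $\lambda\in(0,1]$, if for all $\varphi\in D$ and $t\in(0,\lambda]$ there is $h\in B_Y$ with $\operatorname{dist}(\varphi+th,D)\ge\lambda t$. A countable union of porous sets is $\sigma$-porous.*

Both $P_n(X)$ and $N_n(X)$ are admissible. A $\sigma$-porous set is of the first category. Put $\kappa=n^n/n!$. By the polarization formula, a product of $n$ elements of $B_{X^*}$ has norm at most $\kappa$ in any admissible $Y$. Also, the symmetric $n$-linear form of $\varphi\in Y$ has norm at most $\kappa\|\varphi\|_Y$, so $\varphi$ is $n\kappa\|\varphi\|_Y$-Lipschitz on $B_X$.

Denote by $\mathcal M$ the convex set of seminorms
$$p(x)=\sum_{i=1}^m\lambda_i|x_i^*(x)|,\qquad m\in\mathbf N,\quad\|x_i^*\|\le1,\quad\lambda_i\ge0,\quad\sum\lambda_i\le1 .$$

**Definition 3.** *Let $(A_k)_{k\ge k_0}$ be nonempty subsets of a bounded set $A$. Let $\varepsilon>0$, and let $\eta_k>0$ satisfy $\sum\eta_k<\infty$.*

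*(a) $(A_k)$ is a weak bush in $A$, with separation $\varepsilon$ and errors $\eta_k$, if for all $k$, $x\in A_k$ and $p\in\mathcal M$ there is $y\in A_{k+1}$ with*
$$\|y-x\|\ge\varepsilon,\qquad p(y-x)\le\eta_k.$$
*The set $A$ has the mean point of continuity property (MPCP) if it contains no weak bush.*

*(b) For admissible $Y$, $(A_k)$ is a $Y$-bush if for all $k$, $x\in A_k$ and $h\in B_Y$ there is $y\in A_{k+1}$ with*
$$d(x,y)\ge\varepsilon,\qquad h(y)\ge h(x)-\eta_k.$$

The MPCP passes to subsets and is unaffected by scaling or equivalent renorming. If every nonempty relatively weakly open subset of a nonempty set $A$ has diameter greater than $2\varepsilon$, then the constant sequence $A_k=A$ is a weak bush. Hence, for closed sets, the MPCP implies the usual point of continuity property.

**Theorem 4.** *Let $C$ be a nonempty closed bounded subset of $X$ and let $n\ge2$. The following are equivalent.*

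*(a) $C$ has the MPCP.*

*(b) For every admissible $Y$, in particular for $Y=P_n(X)$, and every $f\in U(C)$, the set of $\varphi\in Y$ for which $f+\varphi$ is well posed is a $G_\delta$ set with $\sigma$-porous complement.*

*(c) For every Lipschitz $f:C\to\mathbf R$ there are $\varphi\in N_n(X)$ of arbitrarily small nuclear norm such that $f+\varphi$ is well posed.*

*These conditions hold whenever $C$ lies in a closed bounded convex set with the Radon-Nikodym property.*

For odd $n\ge3$ this contains the theorem of [7]. The next result shows that the gain in generality is real even for unit balls.

**Theorem 5.** *There is a separable Banach space $Z$ which fails the Radon-Nikodym property and in which every bounded set has the MPCP.*

For a single space of perturbations, such as $P_n(X)$, the exact condition is the following.

**Theorem 6.** *Let $C$ be nonempty, closed and bounded, let $n\ge2$, and let $Y$ be admissible. If $C$ contains no $Y$-bush, then the conclusion of Theorem 4(b) holds for this $Y$ and every $f\in U(C)$. If $C$ contains a $Y$-bush, then there is a Lipschitz $f$ such that $f+\varphi$ is well posed for no $\varphi$ in some neighbourhood of $0$ in $Y$.*

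As in Phelps' proof of Stegall's principle [12] and in [7], we build a sequence of sets out of slices of perturbed functions. Those proofs only push the maximum in a linear direction. The new step, Lemma 10, uses a quadratic factor to hold many functionals nearly fixed at once.

By scaling we assume that $C\subset B_X$. In Lemmas 7-11, $Y$ is an admissible space.

**Lemma 7.** *Let $f\in U(C)$ and $\varphi,\psi\in Y$.*

*(a) $f$ is well posed if and only if the $d$-diameter of $S(f,\alpha)$ tends to $0$ with $\alpha$.*

*(b) $S(f+\psi,\alpha)\subset S(f+\varphi,\alpha+2\|\psi-\varphi\|_Y)$.*

*(c) Let $h\in Y$ and $t,\gamma>0$ satisfy $\|\psi-\varphi-th\|_Y\le\gamma t$. If $x\in S(f+\varphi,\gamma t)$ and $y\in S(f+\psi,\gamma t)$, then $h(y)\ge h(x)-4\gamma$.*

**Proof.** If the diameters tend to $0$, every maximizing sequence is $d$-Cauchy and therefore has a norm convergent subsequence. Its limit is a maximum point by upper semicontinuity. The rest of (a), and (b), are immediate.

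For (c), add the inequalities
$$(f+\varphi)(x)\ge(f+\varphi)(y)-\gamma t,\qquad (f+\psi)(y)\ge(f+\psi)(x)-\gamma t.$$
This gives $(\psi-\varphi)(y)-(\psi-\varphi)(x)\ge-2\gamma t$, and hence $t(h(y)-h(x))\ge-4\gamma t$. ∎

By (a) and (b), the set of $\varphi$ for which $f+\varphi$ is well posed is always a $G_\delta$.

The next lemma is a form of the standard kernel argument for $\sigma$-porous sets (see [15]). We include its proof.

**Lemma 8.** *If $D\subset Y$ is not $\sigma$-porous, it has a nonempty subset $E$ with the following property. For every $\varphi\in E$ and $\gamma>0$ there are arbitrarily small $t>0$ such that*
$$\operatorname{dist}(\varphi+th,E)<\gamma t\quad\text{for all }h\in B_Y.\tag{1}$$

**Proof.** Well-order the family $(W_i)$ of all open sets whose intersection with $D$ is $\sigma$-porous, and let $W$ be its union. Write $W_i\cap D=\bigcup_lD_{i,l}$, where $D_{i,l}$ is empty or porous with constant $1/l$. Put
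$$W_{i,m}=\{\varphi:\operatorname{dist}(\varphi,Y\setminus W_i)\ge1/m\}\setminus\bigcup_{j<i}W_j .$$
These sets cover $W$, and for fixed $m$ their mutual distances are at least $1/m$. Thus $\bigcup_i(D_{i,l}\cap W_{i,m})$ is porous with constant $\min\{1/l,1/(2m)\}$, and $W\cap D$ is $\sigma$-porous. It follows that $K=D\setminus W$ is nonempty and that no nonempty relatively open subset of $K$ is $\sigma$-porous.

Let $K_l$ consist of those $\varphi\in K$ such that for every $t\in(0,1/l]$ some $h\in B_Y$ satisfies $\operatorname{dist}(\varphi+th,K)\ge t/l$. Each $K_l$ is porous. So $E=K\setminus\bigcup_lK_l$ is dense in $K$, and $\operatorname{dist}(\cdot,E)=\operatorname{dist}(\cdot,K)$. A point of $E$ belongs to no $K_l$, which gives (1). ∎

**Lemma 9.** *Let $f\in U(C)$, and suppose that the set of $\varphi\in Y$ for which $f+\varphi$ is not well posed is not $\sigma$-porous. Put $\gamma_k=4^{-k}$. Then there are $\varepsilon>0$ and nonempty sets $A_k\subset C$ with the following properties. Every $x\in A_k$ has $\|x\|\ge\varepsilon-\gamma_k$, and for every $x\in A_k$ and $h\in B_Y$ there is $y\in A_{k+1}$ with*
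$$d(x,y)\ge\varepsilon,\qquad h(y)\ge h(x)-4\gamma_k,\qquad\big|\|y\|-\|x\|\big|\le2\gamma_k.\tag{2}$$
*In particular, $C$ contains a $Y$-bush.*

**Proof.** For rationals $0<a<b$, let $R_{a,b}$ be the set of $\varphi$ such that every slice of $f+\varphi$ contains a point with $\|\cdot\|^n<a$ and a point with $\|\cdot\|^n>b$. We first check that this set is porous.

Let $\gamma=(b-a)/4$, $\varphi\in R_{a,b}$ and $t>0$. Choose $x\in S(f+\varphi,\gamma t)$ with $\|x\|^n>b$, and $h=(x^*)^n$ with $x^*\in B_{X^*}$, $x^*(x)=\|x\|$. If $\|\psi-\varphi-th\|_Y\le\gamma t$, Lemma 7(c) gives $\|y\|^n\ge h(y)>a$ for all $y\in S(f+\psi,\gamma t)$. Thus $\psi\notin R_{a,b}$, which proves porosity.

Let $R$ be the union of the sets $R_{a,b}$. For $\varphi\notin R$, the norm converges to a number $r(\varphi)$, uniformly on $S(f+\varphi,\alpha)$, as $\alpha\to0$.

By the hypothesis and Lemma 7(a), there is $\varepsilon>0$ such that
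$$D=\{\varphi\notin R:\text{ every slice of }f+\varphi\text{ has }d\text{-diameter}>2\varepsilon\}$$
is not $\sigma$-porous. Note that $r(\varphi)\ge\varepsilon$ on $D$. Take $E\subset D$ from Lemma 8.

Let $A_k$ be the union of the slices $S(f+\varphi,\gamma_kt)$ over all $\varphi\in E$ and $t>0$ which satisfy (1) with $\gamma=\gamma_k$ and also
$$\big|\|z\|-r(\varphi)\big|\le\gamma_k\quad\text{for all }z\in S(f+\varphi,5t).\tag{3}$$
For every $\varphi\in E$ and every $k$ such a $t$ exists, so $A_k$ contains a slice of $f+\varphi$. By (3), $\|x\|\ge\varepsilon-\gamma_k$ on $A_k$.

Let $x\in A_k$, with corresponding $\varphi$ and $t$, and let $h\in B_Y$. By (1), choose $\psi\in E$ with $\|\psi-\varphi-th\|_Y<\gamma_kt$. Some slice of $f+\psi$ is contained in $A_{k+1}\cap S(f+\psi,\gamma_kt)$. Since $\psi\in D$, this slice contains a point $y$ with $d(x,y)\ge\varepsilon$. Lemma 7(c) gives the second inequality in (2). By Lemma 7(b), $y\in S(f+\varphi,5t)$, so (3) gives the third. ∎

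**Lemma 10.** *Under the hypothesis of Lemma 9, there is a weak bush in $C$ if $n$ is odd, and in $C\cup(-C)$ if $n$ is even.*

**Proof.** Take the sets $A_k$ of Lemma 9. Below, the constants in $O(\cdot)$ and the meaning of "large $k$" depend only on $n$ and $\varepsilon$.

Let $k$ be large, $x\in A_k$, and $p=\sum\lambda_i|x_i^*|\in\mathcal M$. Then $r=\|x\|\in[\varepsilon/2,1]$. Choose $x^*\in B_{X^*}$ with $x^*(x)=r$, and define
$$z_i^*=x_i^*-\frac{x_i^*(x)}r\,x^*,\qquad q=\frac18\sum_i\lambda_i(z_i^*)^2,\qquad H=(x^*)^n-(x^*)^{n-2}q .$$
We have $\|z_i^*\|\le2$ and $z_i^*(x)=0$. Hence $0\le q\le\frac12\|\cdot\|^2$, $H(x)=r^n$, and $\|H\|_Y\le1+\kappa/2\le\kappa$. Applying (2) to $H/\kappa$, we find $y\in A_{k+1}$ with
$$d(x,y)\ge\varepsilon,\qquad H(y)\ge r^n-4\kappa\gamma_k,\qquad\|y\|\le r+2\gamma_k.\tag{4}$$

Put $s=x^*(y)$. If $n$ is even, replace $y$ by $-y$ if necessary, so that $s\ge0$; this preserves (4). If $n$ is odd and $s<0$, then
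$$H(y)\le|s|^{n-2}q(y)\le\tfrac12(r+2\gamma_k)^n,$$
which contradicts (4) for large $k$. So $s\ge0$ in both cases.

Now $s^n\ge H(y)\ge r^n-4\kappa\gamma_k$ and $s\le r+2\gamma_k$, whence $s=r+O(\gamma_k)$. Consequently $s^{n-2}q(y)=s^n-H(y)=O(\gamma_k)$, and so $q(y)=O(\gamma_k)$. Since
$$x_i^*(y-x)=z_i^*(y)+\frac{x_i^*(x)}r(s-r),$$
the Cauchy-Schwarz inequality yields
$$p(y-x)\le\sqrt{8q(y)}+|s-r|=O(2^{-k}).$$
Also $\|y-x\|\ge d(x,y)\ge\varepsilon$. Thus, starting from a large index, the sets $A_k$ for odd $n$, and the sets $A_k\cup(-A_k)$ for even $n$, form a weak bush. ∎

**Lemma 11.** *If $C$ contains a $Y$-bush, there is a $1$-Lipschitz $f:C\to\mathbf R$ such that $f+\varphi$ is not well posed whenever $\|\varphi\|_Y\le1/(n\kappa)$.*

**Proof.** Put $c_k=\sum_{j\ge k}\eta_j$ and
$$f(x)=\sup\{-c_k-\|x-a\|:k\ge k_0,\ a\in A_k\}.$$
Then $f$ is $1$-Lipschitz and $f\ge-c_k$ on $A_k$. If $\|\varphi\|_Y\le1/(n\kappa)$, then $\varphi$ is $1$-Lipschitz on $C$, and so
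$$\sup(f+\varphi)(C)=\sup\{\varphi(a)-c_k:k\ge k_0,\ a\in A_k\}.$$
Given $\alpha>0$, choose $k$ and $a\in A_k$ with $\varphi(a)-c_k$ within $\alpha$ of this supremum. As $\varphi\in B_Y$, there is $b\in A_{k+1}$ with $d(a,b)\ge\varepsilon$ and $\varphi(b)-c_{k+1}\ge\varphi(a)-c_k$. Both $a$ and $b$ belong to $S(f+\varphi,\alpha)$. Apply Lemma 7(a). ∎

**Lemma 12.** *After the removal of finitely many sets, a weak bush in $C$ is an $N_n(X)$-bush.*

**Proof.** Let $x\in A_k$, and let $h$ have nuclear norm at most $1$. Write $h=\sum\lambda_i(x_i^*)^n$ with $\|x_i^*\|\le1$ and $\sum|\lambda_i|\le2$. Choose $m$ with $\sum_{i>m}|\lambda_i|\le\eta_k$, and $x^*\in B_{X^*}$ with $x^*(x)=\|x\|$. Let $y\in A_{k+1}$ correspond to the seminorm
$$p=\tfrac12|x^*|+\tfrac14\sum_{i\le m}|\lambda_i|\,|x_i^*|\in\mathcal M .$$
Then $|h(y)-h(x)|\le(4n+2)\eta_k$. Moreover,
$$\|y+x\|\ge x^*(y+x)\ge2\|x\|-2\eta_k\quad\text{and}\quad\|y+x\|\ge\varepsilon-2\|x\|.$$
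So $\|y+x\|\ge\varepsilon/2-\eta_k$, and $d(x,y)\ge\varepsilon/4$ for large $k$. ∎

The last lemma is needed for Theorem 5. A *sub-bush* of a weak bush $(A_k)$ is a weak bush $(A_k')_{k\ge m}$ with $A_k'\subset A_k$ and the same separation.

**Lemma 13.** *Let $(A_k)$ be a weak bush in a bounded set. Let $g_l$ be seminorms increasing pointwise to a continuous seminorm $g$, and let $\delta>0$. Then there are $l$, a number $c$, and a sub-bush on which $c-\delta\le g_l\le g\le c$. In particular, a given continuous seminorm oscillates by at most $\delta$ on the union of some sub-bush.*

**Proof.** We may assume $g\le\|\cdot\|$. Choose $m_0$ with $2\sum_{j\ge m_0}\eta_j<\delta/2$, and let $c$ be the supremum of $g$ on $\bigcup_{k\ge m_0}A_k$. There are $m\ge m_0$, $x_0\in A_m$ and $l$ with $g_l(x_0)>c-\delta/2$. Take $x^*$ with $|x^*|\le g_l$ and $x^*(x_0)=g_l(x_0)$, and put
$$A_k'=\Big\{x\in A_k:x^*(x)\ge x^*(x_0)-2\sum_{m\le j<k}\eta_j\Big\},\qquad k\ge m.$$
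Then $x_0\in A_m'$, and the stated inequalities hold on each $A_k'$. Given $x\in A_k'$ and $p\in\mathcal M$, apply Definition 3(a) to $(p+|x^*|)/2$. The resulting point $y$ belongs to $A_{k+1}'$ and satisfies $\|y-x\|\ge\varepsilon$ and $p(y-x)\le2\eta_k$. ∎

**Proof of Theorem 4.** Clearly (b) implies (c). Lemmas 12 and 11 show that (c) implies (a). For odd $n$, Lemma 10 shows that (a) implies (b). For even $n$ the same argument applies once we know that $C\cup(-C)$ has the MPCP.

So let $C_1,C_2$ be nonempty closed bounded sets with the MPCP. We show that their union has it too, using the equivalence already proved in degree $3$. Let $f$ be Lipschitz on $C_1\cup C_2$. By (b), the set $G$ of $\varphi\in N_3(X)$ for which $f+\varphi$ has a strong maximum on each $C_i$ is dense. Take $\varphi\in G$, with maximum points $x_1,x_2$. If $x_1=x_2$, or if the two maximum values differ, then $f+\varphi$ has a strong maximum on the union.

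Otherwise let $\mu$ be the common value, and choose $h=(x^*)^3$ with $h(x_1)>h(x_2)$. As the maxima are strong,
$$\sup(f+\varphi+th)(C_i)=\mu+th(x_i)+o(t)\qquad(t\downarrow0).$$
For small $t>0$, every element of $G$ close enough to $\varphi+th$ therefore gives two different maximum values. Thus $C_1\cup C_2$ satisfies (c) in degree $3$, and so it has the MPCP.

For the last assertion we use quasi-martingales, as in [10]. Recall that every martingale with values in a closed bounded convex set with the Radon-Nikodym property converges almost everywhere [3, Chapter 2]. Suppose that such a set $K$ contains a weak bush. Using the seminorms $p=|x^*|$ and the separation theorem, we see that each $x\in A_k$ is within $2\eta_k$ of a convex combination of points $y\in A_{k+1}$ with $\|y-x\|\ge\varepsilon$.

We can therefore construct increasing finite algebras $\mathcal F_k$ on $[0,1)$ and $\mathcal F_k$-measurable functions $u_k$, with values in $A_k$, such that everywhere
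$$\|u_{k+1}-u_k\|\ge\varepsilon,\qquad\|\mathbf E(u_{k+1}\mid\mathcal F_k)-u_k\|\le2\eta_k.$$
The limits $v_k=\lim_j\mathbf E(u_j\mid\mathcal F_k)$ exist and form a $K$-valued martingale, with $\|v_k-u_k\|\le2\sum_{j\ge k}\eta_j$. This martingale converges nowhere, a contradiction. ∎

**Proof of Theorem 5.** The space is modelled on the Pisier-Xu interpolation spaces [13], in their version for continuous functions; no result about those spaces is used. For $x\in C[0,1]$ with $x(0)=0$, put
$$V_m(x)=\max\Big\{\sum_{i=1}^m|x(t_i)-x(t_{i-1})|:0=t_0\le\dots\le t_m=1\Big\},\qquad\|x\|=\sum_{j\ge1}2^{-j}V_{4^j}(x).$$
The seminorms $V_m$ increase with $m$, and
$$\|x\|_\infty\le\|x\|,\qquad V_m(x)\le2m\|x\|_\infty,\qquad V_m(x)\le2\sqrt m\,\|x\|.\tag{5}$$
Since $\|\cdot\|$ dominates $\|\cdot\|_\infty$ and is lower semicontinuous for uniform convergence, the functions with $\|x\|<\infty$ form a Banach space. Let $Z$ be the closed linear span in it of the functions
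$$w_I(t)=|I\cap[0,t]|/|I|,\qquad I\subset[0,1]\text{ a dyadic interval}.$$
Then $Z$ is separable and $\|w_I\|=1$. If $I',I''$ are the halves of $I$, then $w_I=(w_{I'}+w_{I''})/2$, and both $w_{I'}$ and $w_{I''}$ are at distance at least $1/2$ from $w_I$. So the set of all $w_I$ is not dentable, and $Z$ fails the Radon-Nikodym property.

Suppose that $B_Z$ contains a weak bush with separation $\varepsilon$. We pass twice to a sub-bush and then reach a contradiction.

*Step 1: separation in the uniform norm.* Apply Lemma 13 to $g=\|\cdot\|$, $g_l=\sum_{j\le l}2^{-j}V_{4^j}$ and $\delta=\varepsilon/4$. On a sub-bush, the seminorm $\|\cdot\|-g_l$ is at most $\varepsilon/4$. By (5), $g_l\le2^{l+2}\|\cdot\|_\infty$. Put $\theta=2^{-l-5}\varepsilon$. For points $x,y$ of this sub-bush,
$$\|y-x\|\ge\varepsilon\quad\Longrightarrow\quad\|y-x\|_\infty\ge4\theta.\tag{6}$$

*Step 2: stabilizing the variations.* Fix an integer $M>16/\theta^2$. By (5),
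$$V_{3M+1}(x)\le4\sqrt M<M\theta\qquad(x\in B_Z).\tag{7}$$
Applying Lemma 13 finitely many more times, we obtain a sub-bush on whose union each of $V_1,\dots,V_{3M+1}$ oscillates by at most $\theta$. Denote it by $(A_k)$ and its errors by $\eta_k$. Choose $k$ so large that $\delta=4M\eta_k$ satisfies $3M\delta<\theta$, and fix $x\in A_k$.

*Step 3: a set of at most $4M$ test points.* By (7), some $m\in\{1,4,\dots,3M-2\}$ satisfies
$$V_{m+3}(x)\le V_m(x)+\theta.$$
Let $t_0\le\dots\le t_m$ realize $V_m(x)$. Put $s_0=0$ and, for as long as possible, let $s_{i+1}$ be the first $t>s_i$ with $|x(t)-x(s_i)|=\theta$. The point $s_M$ does not exist, since it would give $V_{M+1}(x)\ge M\theta$, contrary to (7).

Let $F$ consist of all the $t_i$ and $s_i$. It has at most $4M$ elements, and $x$ oscillates by at most $2\theta$ between consecutive ones. The seminorm $p(z)=(4M)^{-1}\sum_{t\in F}|z(t)|$ belongs to $\mathcal M$. Hence there is $y\in A_{k+1}$ with
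$$\|y-x\|\ge\varepsilon,\qquad|y-x|\le\delta\ \text{ on }F.$$

*Step 4: the contradiction.* Let $t\in[0,1]$. Let $a<b$ be consecutive points of $F$ with $a\le t\le b$, and let $J$ be the interval with endpoints $y(a),y(b)$. Then
$$|y(t)-y(a)|+|y(b)-y(t)|=|y(b)-y(a)|+2\operatorname{dist}(y(t),J).$$
The interval $[a,b]$ lies in some $[t_{i-1},t_i]$. Inserting $a,t,b$ into the partition $(t_i)$, we get
$$V_{m+3}(y)\ge V_m(x)-2m\delta+2\operatorname{dist}(y(t),J).$$
On the other hand, Steps 2 and 3 give $V_{m+3}(y)\le V_{m+3}(x)+\theta\le V_m(x)+2\theta$. Therefore $\operatorname{dist}(y(t),J)\le\theta+m\delta$.

Every point of $J$ is within $2\theta+\delta$ of $x(t)$. Thus
$$\|y-x\|_\infty\le3\theta+(m+1)\delta<4\theta,$$
which contradicts (6). So $B_Z$, and with it every bounded subset of $Z$, has the MPCP. ∎

**Proof of Theorem 6.** The first assertion follows from Lemma 9 and the remark after Lemma 7. The second is Lemma 11. ∎

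**Corollary 14.** *Let $B_X$ have the MPCP; for instance, let $X=Z$. Then for every equivalent norm on $X$ and every $n\ge2$, the polynomials in $P_n(X)$ which do not attain their norm form a $\sigma$-porous set.*

**Proof.** Apply Theorem 4(b) to the new unit ball with $f=0$. Outside a $\sigma$-porous set, both $\varphi$ and $-\varphi$ attain their maximum on that ball. ∎

We end with four remarks on the limits of these results.

*Degree one must be excluded.* The proof of Lemma 11 also works for $n=1$ and $Y=X^*$, and the functions $w_I$, grouped by the length of $I$, form a $Z^*$-bush. So the linear principle fails on $B_Z$, although the principle holds there in every higher degree.

*The sign cannot be dropped for even $n$.* For $C=[-1,1]$ and $f(x)=x^2$, no small multiple of $x^n$ produces a unique maximum. The example at the end of [7] should be read on this interval. On $[0,1]$, Theorem 4 gives strong maxima in even degrees too.

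*The point of continuity property is not sufficient, even for convex $C$ and $Y=P_n(X)$.* We use a set of the type considered in [1]. Let $T$ be a rooted tree in which each node of height $k$ has $2^k$ immediate successors, and let $T_k$ be its $k$-th level. Let $C\subset X=c_0(T)$ consist of the functions with values in $[0,1]$ which are nonincreasing along branches. This set is closed and convex.

The weak and norm topologies agree on $C$. Indeed, given $x\in C$ and $\theta>0$, choose a level on which $x<\theta$. If $y\in C$ is within $\theta$ of $x$ on the finitely many nodes up to that level, then $\|y-x\|\le2\theta$.

Let $x_t$ be the indicator of the path from the root to $t$, and put $A_k=\{x_t:t\in T_k\}$. Let $h\in P_n(X)$ have norm at most $1$ and symmetric form $L$. Below, $s$ runs over the immediate successors of $t$. For $1\le j\le n$, signs $\sigma_s$, and independent symmetric random signs $r_s^i$,
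$$\sum_s\sigma_sL(x_t^{\,n-j},e_s^{\,j})=\mathbf E\,L\Big(x_t^{\,n-j},\sum_s\sigma_sr_s^1\cdots r_s^{j-1}e_s,\sum_sr_s^1e_s,\dots,\sum_sr_s^{j-1}e_s\Big)\le\kappa,$$
where an exponent on a vector denotes repetition. As $x_s=x_t+e_s$, the binomial formula gives $\sum_s|h(x_s)-h(x_t)|\le2^n\kappa$. Since $d(x_s,x_t)=1$, the sets $A_k$ form a $P_n(X)$-bush with errors $2^{n-k}\kappa$. By Theorem 6, the principle fails on $C$ in every degree $n\ge2$.

*The MPCP is not necessary for $Y=P_n(X)$ alone.* Let $X$ be the $c_0$-sum of the spaces $\ell_2(T_k)$, and let $C=\{x_t:t\in T\}$, a closed bounded set. For $p\in\mathcal M$, the average of $p(e_s)$ over the immediate successors of a node in $T_k$ is at most $2^{-k/2}$. So the sets $A_k$ above form a weak bush. However, if $o$ is the root and $t\in T_k$, the polynomial
$$h(y)=y(o)^{n-2}\Big(y(t)^2-\sum_{s\in T_{k+1}}y(s)^2\Big)$$
has norm at most $1$, equals $1$ at $x_t$, and is nonpositive on the rest of $C$. Hence $C$ contains no $P_n(X)$-bush. The conditions in Theorems 4 and 6 are therefore different.
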